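# The Regret of BatchUCB1: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Jones's *The Network Bandit Problem* bounds the expected regret of the policy BatchUCB1. We show that the theorem is false as stated. On a network whose covering walk has $L$ edges, the bound can fail at every horizon from $3L$ to $e^{\Omega(L)}$. We then prove, for the same policy under the same hypotheses, that the bound holds after adding a term independent of the horizon, and holds exactly as stated at all sufficiently large horizons. The proof uses one application of Hoeffding's inequality and one short induction. On the counterexamples, the added term has the best possible order.

## 1 Preliminaries

We work in the model of Jones [1]. The $N\ge2$ arms are the nodes of a strongly connected directed graph $G=(V,E)$. At each step the player crosses an edge $(i,j)$ leaving her current node, pays a known cost $w_{i,j}\in[0,1]$, and receives an independent sample of a reward $X_j\in[0,1]$ with mean $\bar X_j$. The *inertial play assumptions* (IPA) hold throughout: every node has a self-loop, and $w_{i,j}\ge w_{j,j}$ for every edge $(i,j)$.

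The expected network regret $\mathcal R(T)$ is the expected net reward of the best walk of length $T$ from the player's starting node, minus that of the player. We fix an arbitrary starting node, so a random start is covered by averaging.

**Notation.** Put $\mu_i=\bar X_i-w_{i,i}$, and let $v^*$ be an arm attaining $\mu^*=\max_i\mu_i$. The gaps are $\Delta_i=\mu^*-\mu_i\in[0,2]$, and $\gamma$ is the smallest positive gap. The policy uses a closed walk $\mathcal W$ from the starting node, with $L$ edges and cost $C_{apx}$, which visits each node $i$ a number $\delta_i\ge1$ of times. We write $\log$ for $\log_2$, and set

$$D=C_{apx}+\sum_{i\in V}(\Delta_i\delta_i-w_{i,i}).$$

## 2 Overview

Theorem 1 of [1] asserts that BatchUCB1 satisfies $\mathcal R(T)\le J(T)$, where

$$J(T)=\sum_{i:\Delta_i>0}\Delta_i\Big(\frac{8\ln T}{\Delta_i^2}+1+\frac{\pi^2}{3}\Big)+\big(\lceil\log(T/L)\rceil+1\big)D. \tag{1}$$

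This statement cannot be proved at full strength: Section 3.1 gives a counterexample. Section 3.2 proves a corrected statement without changing the policy.

The argument in [1] follows the UCB1 analysis of Auer, Cesa-Bianchi and Fischer [2]. It assumes that no arm's play count more than doubles during a batch. In fact only the total number of plays roughly doubles, and one arm's count can grow by a much larger factor. That arm's confidence radius then shrinks while its sample mean stays frozen.

Desautels, Krause and Burdick [3] identified this kind of overconfidence for the closely related rule GP-BUCB, and compensated by widening the intervals. For bandits on undirected graphs, Zhang, Johansson and Li [4] obtain logarithmic regret with a policy that enforces the doubling of individual counts. BatchUCB1 has neither safeguard.

Our proof needs no bound on how fast counts grow. It rests on the observation that an upper confidence bound also controls every *later sample mean* of its arm. The regret accounting comes from [1]. The union bound over sample sizes and the final counting step come from [2]. The only outside result used is Hoeffding's inequality [5].

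## 3 The Policy and Its Regret

**BatchUCB1** [1]. Batch $0$ traverses $\mathcal W$ once and sets $m_i=\delta_i$ and $t=t_0=L$. Each batch $k\ge1$ proceeds as follows.

1. Let $\hat\mu_i$ be the average reward of arm $i$ in earlier batches, minus $w_{i,i}$. Add $\delta_i$ to each $m_i$, and add $L$ to $t$.
2. While $t<t_k$, *select* an arm maximizing the index $\hat\mu_i+\sqrt{2\ln t/m_i}$, and increase its $m_i$ and $t$ by one.
3. Traverse $\mathcal W$, taking one extra self-loop at $i$ for each selection of $i$.

The pseudocode of [1] has $t_k=(2^k+1)L$, while its analysis has $t_k=(2^{k+1}-1)L$. Our results cover both schedules and any tie-breaking rule. In both, $t_1=3L$, and

$$2^kL\le t_k\le2^{k+1}L,\qquad\text{batch }k\ge1\text{ makes at least }2^{k-2}L\text{ selections.} \tag{2}$$

We regard the policy as running forever and measure regret on its first $T$ plays.

Define the *loss* of a play along $(i,j)$ as

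$$\mu^*-(\bar X_j-w_{i,j})=\Delta_j+w_{i,j}-w_{j,j}\ \ge\ \Delta_j\ \ge\ 0, \tag{3}$$

where the first inequality is IPA. No walk therefore earns more than $T\mu^*$ in expectation. So $\mathcal R(T)$ is at most the player's expected total loss, with equality if she starts at an optimal arm.

### 3.1 Failure of the Original Bound

**Claim 1.** *For every integer $q\ge300$ there is an IPA network bandit with finitely supported rewards, $N=2q$, $\gamma=1/4$, and a minimum-cost covering walk of length $L=q(q+1)$, such that*

$$\mathcal R(T)\ge L/50\quad\text{and}\quad J(T)\le34\ln T\qquad\text{for all }T\ge3L.$$

*In particular, $\mathcal R(T)>J(T)$ whenever $3L\le T<e^{L/1700}$.*

**Proof.** Take a path $u_1\to\dots\to u_q$ and nodes $z_1,\dots,z_q$, with edges $u_q\to z_j\to u_1$ for each $j$. Give all these edges cost $1/L$, add self-loops of cost $0$, and start at $u_1$. A closed covering walk must run through the path once for each $z_j$. The walk that does exactly this is both shortest and cheapest, with length $L$, cost $1$ and $\delta_{z_j}=1$.

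Let arm $z_1$ be Bernoulli with mean $1/4$, and let every other arm always pay $1/2$. Only $z_1$ is suboptimal, and $D=5/4$. Hence

$$J(T)\le32\ln T+1.08+\tfrac54(\log T-\log L+2)\le34\ln T.$$

With probability $1/4$, the single sample of $z_1$ in batch $0$ equals $1$. Its index then exceeds $1$ throughout batch $1$. Another arm $j$ can be selected only when $\sqrt{2\ln t/m_j}>1/2$, which requires $m_j<8\ln(3L)$. So at least $L-16q\ln(3L)$ of the $L$ selections in batch $1$ go to $z_1$. Each is played by time $3L$ and loses $1/4$. Since $u_1$ is optimal, (3) gives

$$\mathcal R(T)\ge\frac{L-16q\ln(3L)}{16}=L\Big(\frac1{16}-\frac{\ln(3L)}{q+1}\Big)\ge\frac L{50}.$$

The last step holds because $\ln(3L)/(q+1)$ is below $0.042$ at $q=300$ and decreases thereafter. ■

For example, at $q=300$ and $T=3L$ the regret exceeds $1800$, while $J(T)<406$.

Ties among optimal arms are not the cause. Lower the payoff of every deterministic arm except $u_1$ by $q^{-1/2}$. The lower bound is unaffected, and $J(3L)$ becomes $O(q^{3/2}\ln q)=o(L)$.

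### 3.2 Regret of BatchUCB1

If every arm is optimal, the original bound follows from Lemma 1 below. We therefore assume that some gap is positive.

**Theorem 1.** *There is an absolute constant $c$ with the following property. On every strongly connected IPA network bandit, and for every $T\ge L$, BatchUCB1 satisfies*

$$\mathcal R(T)\le\sum_{i:\Delta_i>0}\frac{7.7\ln T}{\Delta_i}+\big(\lceil\log(T/L)\rceil+1\big)D+B,$$

*where $B=(3/\gamma)^c\,(L+N\ln N)$.*

**Corollary 1.** *For every $T\ge L$ we have $\mathcal R(T)\le J(T)+B$. If also $\ln T\ge4\gamma B$, then $\mathcal R(T)\le J(T)$.*

We first reduce the problem to counting selections.

**Lemma 1.** *Let $T\ge L$, and let $S_i$ count the selections of arm $i$ in the batches begun by time $T$. Then*

$$\mathcal R(T)\le\sum_i\Delta_i\,\mathbb E[S_i]+\big(\lceil\log(T/L)\rceil+1\big)D.$$

**Proof.** Losses are nonnegative, so we may complete the last batch. By (3), a selection of $i$ loses $\Delta_i$, and a traversal of $\mathcal W$ loses $C_{apx}+\sum_i\delta_i(\Delta_i-w_{i,i})\le D$. Batch $k\ge1$ is begun only if $2^{k-1}L\le t_{k-1}<T$, which forces $k\le\lceil\log(T/L)\rceil$. ■

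Next we use Hoeffding's inequality [5, Theorem 2] in the following form. If $Z_1,\dots,Z_m\in[0,1]$ are independent, $\alpha_1,\dots,\alpha_m$ are real and not all zero, and $x>0$, then

$$\mathbb P\Big[\Big|\sum_l\alpha_l(Z_l-\mathbb EZ_l)\Big|\ge x\Big]\le2\exp\Big(-\frac{2x^2}{\sum_l\alpha_l^2}\Big).$$

Draw each arm's sequence of rewards in advance. Let $e_j(n)$ be the average of the first $n$ rewards of arm $j$, minus $\bar X_j$. For a time scale $\tau>1$, put

$$\rho(n)=\min\big\{4,\sqrt{2\ln\tau/n}\big\},\qquad U_j(n)=e_j(n)+\rho(n).$$

Thus $\mu_j+U_j(n)$ is an upper confidence bound whose mean and radius use the same $n$ samples.

**Lemma 2.** *Let $A\ge1$. With probability at least $1-2NA^2\tau^{-1.3}$, for all arms $j$ and all $1\le n\le m\le A\tau$,*

$$\rho(n)\le11\,U_j(n)\qquad\text{and}\qquad-10\,U_j(n)\le e_j(m)\le\frac{U_j(n)}{2.1}. \tag{4}$$

**Proof.** The quantity $2.1e_j(m)-e_j(n)$ is a linear combination of independent centered rewards. Its squared coefficients sum to

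$$n\Big(\frac{2.1}m-\frac1n\Big)^2+(m-n)\Big(\frac{2.1}m\Big)^2=\frac1n+\frac{0.21}m\le\frac{1.21}n.$$

Hence the inequality

$$|2.1e_j(m)-e_j(n)|\le\rho(n) \tag{5}$$

fails with probability at most $2\tau^{-4/1.21}\le2\tau^{-3.3}$. (It cannot fail when $\rho(n)=4$.) A union bound over at most $N(A\tau)^2$ triples $(j,n,m)$ gives (5) for all of them with the stated probability.

The upper bound on $e_j(m)$ is immediate from (5). Taking $m=n$ gives $|e_j(n)|\le\frac{10}{11}\rho(n)$ for every $n\le A\tau$. It follows that $U_j(n)\ge\rho(n)/11$, and that $-e_j(m)\le\frac{10}{11}\rho(m)\le\frac{10}{11}\rho(n)\le10U_j(n)$. ■

Call a batch *separated* if its estimates satisfy $\hat\mu_{v^*}-\hat\mu_i\ge0.51\Delta_i$ for every suboptimal arm $i$. The next lemma is deterministic, and shows that (4) produces a separated batch after a fixed delay. Set

$$\eta=\frac{\gamma}{10^4},\qquad P=\lceil\log(5/\eta)\rceil,\qquad H=1000P,\qquad A=2^{H+2},$$

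$$\beta=\frac{4N}{\eta^2},\qquad \tau_0=2\beta\ln(2A\beta).$$

Since $\ln(A\tau)\le\ln(2A\beta)+\tau/(2\beta)$, every $\tau\ge\tau_0$ satisfies $\beta\ln(A\tau)\le\tau$.

**Lemma 3.** *Let $r\ge0$ be an integer and $\tau=2^rL$. If $\tau\ge\tau_0$ and (4) holds, then batch $r+H+1$ is separated.*

**Proof.** Write $e_j^s,\rho_j^s,U_j^s$ for the values of $e_j,\rho,U_j$ at the play count of arm $j$ after batch $s$. Batch $s+1$ thus uses $\hat\mu_j=\mu^*-\Delta_j+e_j^s$. By (2), all counts through batch $r+H+1$ are at most $A\tau$.

Let $r\le s<r+H$. Batch $s+1$ makes at least $\tau/2$ selections, all with $\tau\le t\le A\tau$. So at some moment it selects an arm whose counter is at least $\tau/(2N)$. The square-root term of that arm's index is at most $\sqrt{4N\ln(A\tau)/\tau}\le\eta$. At the same moment, each arm $j$ has index at least $\hat\mu_j+\rho_j^{s+1}$. The selected arm has the largest index, so for every $j$,

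$$U_j^s\le\Delta_j+\max_l\,(e_l^s-\Delta_l)+\eta+(\rho_j^s-\rho_j^{s+1}). \tag{6}$$

Put $\varepsilon_p=2\eta+5\cdot2^{-p}$. We show by induction on $p=0,\dots,P$ that

$$\text{each arm }j\text{ has }\ U_j^s\le1.02\Delta_j+\varepsilon_p\ \text{ for some }s\in[r,\,r+1000p]. \tag{7}$$

The case $p=0$ holds because $U_j\le5$.

Assume (7) for some $p<P$, and consider the $1000$ values of $s$ starting from $r+1000p$. For each of them, (4) and (7) give $e_l^s\le(1.02\Delta_l+\varepsilon_p)/2.1$ for all $l$. So the maximum in (6) is at most $\varepsilon_p/2.1$.

Now fix $j$. Over these values of $s$, the differences $\rho_j^s-\rho_j^{s+1}$ telescope to at most $\rho_j^{r+1000p}$. As $\rho$ is nonincreasing, (4) and (7) bound this by $11(1.02\Delta_j+\varepsilon_p)$. Applying (6) at the $s$ with the smallest difference gives

$$U_j^s\le\Delta_j+\frac{\varepsilon_p}{2.1}+\eta+0.011(1.02\Delta_j+\varepsilon_p)\le1.02\Delta_j+\frac{\varepsilon_p}2+\eta.$$

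Since $\varepsilon_p/2+\eta=\varepsilon_{p+1}$, the induction is complete.

Finally, $\varepsilon_P\le3\eta$. By (4) and (7), we have $e_{v^*}^{r+H}\ge-30\eta$ and $e_i^{r+H}\le(1.02\Delta_i+3\eta)/2.1$. In batch $r+H+1$, every suboptimal arm $i$ therefore has

$$\hat\mu_{v^*}-\hat\mu_i\ge0.514\Delta_i-32\eta\ge0.51\Delta_i.\qquad■$$

**Proof of Theorem 1.** We bound the sum in Lemma 1 by splitting the batches into two kinds.

*Separated batches.* A batch $k\ge1$ begun by time $T$ has $t_k\le4t_{k-1}<4T$. If it is separated, it can select a suboptimal arm $i$ only when $\sqrt{2\ln(4T)/m_i}\ge0.51\Delta_i$. Each selection increases the positive integer $m_i$. So all these batches together select $i$ at most $7.7\ln(4T)/\Delta_i^2$ times, and they contribute at most

$$\sum_{i:\Delta_i>0}\frac{7.7\ln T}{\Delta_i}+\frac{11N}{\gamma}.$$

*Other batches.* Batches $k\le H$ end by time $AL$. For $k>H$, put $\tau=2^{k-H-1}L$, so that $t_k\le A\tau$. The batches with $\tau<\tau_0$ end by time $A\tau_0$. By Lemmas 2 and 3, each remaining batch fails to be separated with probability at most $2NA^2\tau^{-1.3}$, and it makes at most $A\tau$ selections. The expected number of selections outside separated batches is therefore at most

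$$A(L+\tau_0)+2NA^3\sum_{r\ge0}(2^rL)^{-0.3}\le A(L+\tau_0)+11NA^3.$$

Each of these selections loses at most $2$. Lemma 1 now gives the theorem with the additive term

$$2A(L+\tau_0)+22NA^3+11N/\gamma.$$

Since $A\le4(10^5/\gamma)^{1000}$, $3/\gamma\ge3/2$ and $N\ge2$, this term is at most $(3/\gamma)^c(L+N\ln N)$ for an absolute constant $c$.

For Corollary 1, note that $J(T)$ exceeds the first two terms of Theorem 1 by at least $0.3\ln T/\gamma$. This is at least $B$ when $\ln T\ge4\gamma B$. ■

**Comments.** On the networks of Claim 1 we have $\gamma=1/4$ and $N\ln N\le L$, so $B=O(L)$. Claim 1 shows that on these networks any horizon-independent correction to (1) must be $\Omega(L)$. It also shows that any threshold beyond which (1) holds must be $e^{\Omega(L)}$. Both parts of Corollary 1 therefore have the right order on this family: a correction of $\Theta(L)$ and a threshold of $e^{\Theta(L)}$.

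The exponent $c$ is very large, and we do not claim that the dependence on $\gamma$ is sharp. We also leave open whether (1) holds at every $T\ge L$ for short covering walks, such as depth-first tours of undirected graphs.

## References

[1] A. Jones, "The Network Bandit Problem," manuscript, October 13, 2016.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] T. Desautels, A. Krause, and J. Burdick, "Parallelizing exploration–exploitation tradeoffs with Gaussian process bandit optimization," ICML, 2012. arXiv:1206.6402.

[4] T. Zhang, K. Johansson, and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419, 2022.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
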